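# A short convergence proof for block-iterative algorithms with multiple Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's multidistance block-iterative algorithm seeks a common asymptotic fixed point of finitely many operators in $R^J$, each a paracontraction with respect to its own Bregman distance. Byrne proved convergence when such a point exists, the iterates stay in the zones of the distances, one Bregman distance $D_h$ dominates the weighted sum of the others, the nonzero weights are bounded away from zero and sum to one, and every operator is used infinitely often.

We give a short, self-contained proof of this theorem. If $x^*$ is a cluster point of the iterates $x^k$, then $D_h(x^*,x^k)$, truncated at a small positive level, is eventually nonincreasing. Convergence and the fixed point property of the limit both follow at once. The weights need not sum to one. We conclude by showing that, when some solution lies in the open zones of all the operators, the same truncation lets us replace the lower bound on the weights by divergence of their sums.

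## 1. Introduction

In image reconstruction and other inverse problems, the data and the prior knowledge often confine the unknown vector to several closed convex sets. The 'convex feasibility problem' (CFP) asks for a point common to these sets. Bauschke and Borwein [2] survey the methods based on orthogonal projections, and Censor and Zenios [8] treat those based on the generalized projections of Bregman [3].

A generalized projection may be much easier to compute if the distance is chosen to suit the set. Censor and Elfving [5] allowed one distance for each set in a simultaneous algorithm. Byrne [4] did so in sequential and block-iterative algorithms, by means of a further distance that dominates the others. His most general result, theorem 8.1 of [4], replaces projections by the Bregman paracontractions of Censor and Reich [7] and allows the operators to be used in any order. That theorem is our subject.

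The difficulty comes from the arbitrary order. The distance from a solution to the iterates is nonincreasing, so the iterates have a cluster point $x^*$. An operator may, however, be idle for longer and longer periods, and it is not evident that $x^*$ is a solution. The proof in [4], adapted from [2, 7], assumes that it is not. It selects a subsequence converging to $x^*$, follows each term forward to the first use of an operator that does not fix $x^*$, and derives a contradiction from this second subsequence. A separate argument shows that the cluster point is unique. The device of following a subsequence forward also appears for ordinary paracontractions and contractions [10, 12].

We prove convergence directly. Late in the iteration, an operator that does not fix $x^*$ can be used only when the distance from $x^*$ is at least some $c>0$. The minimum of that distance and $c$ therefore cannot increase. Since this minimum has lower limit zero, it tends to zero, and the theorem follows.

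The idea that the iterates cannot escape from a neighbourhood of a cluster point is not new. It underlies the analysis of block-iterative orthogonal projections by Aharoni and Censor [1], extended to continuous cutters in [6]. Kohlenbach and Pinto [11] study a localized Fejér monotonicity with respect to points of the solution set. Our contribution is to express the idea as the monotonicity of one truncated sequence, at a point not yet known to be a solution. This reduces Byrne's theorem to a few lines.

In the next section we recall the definitions and state Byrne's theorem. Sections 3 and 4 contain the whole proof. We then obtain the multidistance projection theorems of [4] as special cases, and close with an extension to small weights.

## 2. Background

Let $f$ be a Bregman function with zone $S\subseteq R^J$ (see the appendix). Its Bregman distance is

$$D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle\geqslant 0,\qquad x\in\overline S,\ z\in S. \tag{2.1}$$

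We use three properties. In them, $w\in\overline S$ and $\{z^n\}\subseteq S$.

- **(F1)** For each $r$, the set $\{z\in S\mid D_f(w,z)\leqslant r\}$ is bounded.
- **(F2)** $z^n\to w$ if and only if $D_f(w,z^n)\to0$.
- **(F3)** If $z^n\to w$, the sequence $\{u^n\}\subseteq\overline S$ is bounded and $D_f(u^n,z^n)\to0$, then $u^n\to w$.

All of this is part of the definition, except the 'if' in (F2). For that, $\{z^n\}$ is bounded by (F1), and (F3), applied to a convergent subsequence with $u^n=w$, identifies every cluster point as $w$.

The following notions are due to Censor and Reich [7].

**Definition 2.1.** *A point $w$ is an asymptotic fixed point of $T:S\to S$ if there are $z^n\in S$ with $z^n\to w$ and $Tz^n\to w$. These points form the set $\hat F(T)\subseteq\overline S$. When $\hat F(T)\neq\emptyset$, we call $T$ a Bregman paracontraction with respect to $f$ if, for every $y\in\hat F(T)$,*

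- **(P1)** *$D_f(y,Tz)\leqslant D_f(y,z)$ for all $z\in S$;*
- **(P2)** *$D_f(Tz^n,z^n)\to0$ whenever $\{z^n\}\subseteq S$ is bounded and $D_f(y,z^n)-D_f(y,Tz^n)\to0$.*

Throughout, $h,f_1,\ldots,f_I$ are Bregman functions with zones $S_h,S_1,\ldots,S_I$, and $T_i:S_i\to S_i$ is a Bregman paracontraction with respect to $f_i$. We write $D_i=D_{f_i}$, $\hat F=\bigcap_{i=1}^I\hat F(T_i)$ and

$$\Delta_i(y,z)=D_i(y,z)-D_i(y,T_iz). \tag{2.2}$$

Thus (P1) says that $\Delta_i(y,z)\geqslant0$ for $y\in\hat F(T_i)$.

**Algorithm 2.1 (Byrne's multidistance block-iterative algorithm).** *For $k=0,1,\ldots$, choose a block $I(k)\subseteq\{1,\ldots,I\}$ and weights $\lambda_{ik}>0$ for $i\in I(k)$, with $\lambda_{ik}=0$ for the other $i$. Let $x^{k+1}$ satisfy*

$$\nabla h(x^{k+1})=\nabla h(x^k)+\sum_{i\in I(k)}\lambda_{ik}\,[\nabla f_i(T_ix^k)-\nabla f_i(x^k)]. \tag{2.3}$$

*Zone consistency is assumed: every $x^k$ lies in $S_h$, and $x^k\in S_i$, $x^{k+1}\in\overline S_i$ for $i\in I(k)$.*

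The distances are linked by the *domination inequality*

$$D_h(x,z)\geqslant\sum_{i\in I(k)}\lambda_{ik}D_i(x,z). \tag{2.4}$$

Theorem 8.1 of [4] is the following.

**Theorem 2.1 (Byrne).** *Let $\{x^k\}$ be generated by algorithm 2.1 and lie in all the zones. Suppose that*

1. *$\hat F$ is nonempty;*
2. *for some $\epsilon>0$ and all $k$, we have $\lambda_{ik}\geqslant\epsilon$ for $i\in I(k)$, and $\sum_i\lambda_{ik}=1$;*
3. *every index belongs to infinitely many blocks;*
4. *(2.4) holds for all $k$, all $x\in\bigcap_i\overline S_i$ and all $z\in\bigcap_iS_i$.*

*Then $\{x^k\}$ converges to a member of $\hat F$.*

Since $D_h(x,z)$ is defined only for $x\in\overline S_h$, the last hypothesis includes the requirement $\bigcap_i\overline S_i\subseteq\overline S_h$. In particular, it gives $\hat F\subseteq\overline S_h$.

## 3. The basic inequality

The next lemma is the only place where the form of the iterative step matters. It is the part of identity (8.4) in [4] that we need. The proof uses the observation behind the three-point identity of Chen and Teboulle [9].

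**Lemma 3.1.** *Suppose that (2.4) holds for $(x,z)=(x^{k+1},x^k)$. Then, for every $y\in\overline S_h\cap\bigcap_{i\in I(k)}\overline S_i$,*

$$D_h(y,x^k)-D_h(y,x^{k+1})\geqslant\sum_{i\in I(k)}\lambda_{ik}\Delta_i(y,x^k). \tag{3.1}$$

**Proof.** By (2.1), a difference $D_f(y,u)-D_f(y,v)$ is an affine function of $y$ with gradient $\nabla f(v)-\nabla f(u)$. So both sides of (3.1) are affine in $y$, and (2.3) says that their gradients agree. It is therefore enough to check (3.1) at one point. At $y=x^{k+1}$ the left side is $D_h(x^{k+1},x^k)$ and the right side is at most $\sum_{i\in I(k)}\lambda_{ik}D_i(x^{k+1},x^k)$, so (2.4) applies. □

## 4. The convergence theorem

We state the theorem with only the hypotheses that the proof uses. It contains theorem 2.1, with $\hat x$ any member of $\hat F$.

**Theorem 4.1.** *Let $\{x^k\}$ be generated by algorithm 2.1. Suppose that*

1. *there is a point $\hat x\in\hat F\cap\overline S_h$;*
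2. *for some $\epsilon>0$ and all $k$, we have $\lambda_{ik}\geqslant\epsilon$ for $i\in I(k)$;*
3. *for all $k$, (2.4) holds at $(x^{k+1},x^k)$ and at $(\hat x,x^k)$.*

*Then $\{x^k\}$ converges, and its limit belongs to $\hat F(T_i)$ for every $i$ that lies in infinitely many blocks.*

**Proof.** Let $b_k=D_h(\hat x,x^k)$. By (3.1) and (P1), $\{b_k\}$ is nonincreasing, so $b_k-b_{k+1}\to0$. For $i\in I(k)$, (3.1), (P1) and (2.4) give

$$0\leqslant\epsilon\,\Delta_i(\hat x,x^k)\leqslant b_k-b_{k+1},\qquad \epsilon\,D_i(\hat x,T_ix^k)\leqslant\epsilon\,D_i(\hat x,x^k)\leqslant b_0. \tag{4.1}$$

By (F1), the points $x^k$ and the points $T_ix^k$, $i\in I(k)$, form bounded sets. Let $x^*$ be a cluster point of $\{x^k\}$ and put $a_k=D_h(x^*,x^k)$. By (F2), $\liminf a_k=0$.

Suppose that $a_k\to0$ along infinitely many $k$ whose blocks all contain a given $i$. Along these $k$ we have $x^k\to x^*$ by (F2), and $D_i(T_ix^k,x^k)\to0$ by (4.1) and (P2). Then $T_ix^k\to x^*$ by (F3), so $x^*\in\hat F(T_i)$. As there are only finitely many operators, there are therefore $c>0$ and $N$ such that

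$$k\geqslant N\ \text{ and }\ a_k<c\quad\Longrightarrow\quad x^*\in\hat F(T_i)\ \text{ for all } i\in I(k). \tag{4.2}$$

Now, for $k\geqslant N$,

$$\min\{a_{k+1},c\}\leqslant\min\{a_k,c\}. \tag{4.3}$$

This is trivial if $a_k\geqslant c$. If $a_k<c$, it follows from (4.2), (P1) and (3.1) with $y=x^*$. Hence $\min\{a_k,c\}$ converges to its lower limit, which is zero. So $x^k\to x^*$ by (F2), and the conclusion of (4.2) holds for all large $k$. □

**Remark 4.1.** The proof shares with that in [4] the monotonicity of $\{b_k\}$ and one application of (P2). Inequality (4.3) replaces the three other stages of that proof:

- thinning a subsequence so that all the operators occur between consecutive terms;
- constructing a second subsequence of 'first' indices and showing that it has the same limit;
- proving that two cluster points must coincide.

Lemma 3.1 also makes the auxiliary functions $G_k$ of [4] unnecessary. The second estimate in (4.1) supplies the boundedness needed for (F3), which [4] leaves implicit.

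**Remark 4.2.** The condition $\hat x\in\overline S_h$, implicit in theorem 2.1, cannot be omitted. Take $I=J=1$, unit weights, $f_1(x)=x^2/2$ with zone $R$, $T_1\equiv-1$, and $h(x)=x^2/2+x\log x-x$ with zone $(0,\infty)$. The iteration is well defined and $D_h\geqslant D_1$. However, the iterates are positive, while $\hat F=\{-1\}$.

## 5. The multidistance projection algorithms

Let $C_1,\ldots,C_I$ be closed convex sets with intersection $C$, and let $S=S_h\cap\bigcap_iS_i$. Let $P_i$ be the Bregman projection onto $C_i$ with respect to $f_i$. As in [4], we assume that $P_i$ maps $S_i$ into $S_i$.

**Corollary 5.1.** *Let $C\cap\overline S\neq\emptyset$, and let $\{x^k\}$ be generated by algorithm 2.1 with $T_i=P_i$ and $\lambda_{ik}=1$ for $i\in I(k)$. Suppose that every index belongs to infinitely many blocks and that, for each $k$, (2.4) holds wherever both sides are defined. Then $\{x^k\}$ converges to a member of $C\cap\overline S$.*

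**Proof.** By lemma A.1, $P_i$ is a Bregman paracontraction with $\hat F(P_i)=C_i\cap\overline S_i$. Theorem 4.1 gives a limit $x^*\in C\cap\overline S_h\cap\bigcap_i\overline S_i$. Take $p\in S$. The zones are open and convex, so the segment $[p,x^*)$ lies in each of them. Hence $x^*\in\overline S$. □

Cycling through single indices gives theorem 4.1 of [4], on the 'multidistance successive generalized projection' (MSGP) algorithm. Cycling through the blocks of a partition gives theorem 4.2 of [4], on its block-iterative version. In both algorithms $x^{k+1}$ minimizes a function defined on the closed zones of $h$ and of the current block, and is assumed to lie in $S_h$ and in the zones of the next block. Our zone consistency condition is therefore met.

## 6. Weights that are not bounded away from zero

For orthogonal projections, Aharoni and Censor [1] require only that $\sum_k\lambda_{ik}=\infty$ for each $i$. Their principle is that motion away from a cluster point must be paid for by a decrease in the distance to a solution. Combined with truncation, this principle extends to the present setting when a solution lies in the open zones $S_i$. Nothing in the preceding sections depends on this extension.

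**Theorem 6.1.** *Let $\{x^k\}$ be generated by algorithm 2.1 and lie in $S=S_h\cap\bigcap_iS_i$. Suppose that there is a point $\hat x\in\hat F\cap\overline S_h\cap\bigcap_iS_i$, and that (2.4) holds for all $k$, all $x\in\overline S_h\cap\bigcap_i\overline S_i$ and all $z\in S$. Then $\{x^k\}$ converges, and its limit belongs to $\hat F(T_i)$ for every $i$ with $\sum_k\lambda_{ik}=\infty$.*

**Proof.** Discard any operator that is never used. As before, $b_k=D_h(\hat x,x^k)$ is nonincreasing, there is a cluster point $x^*$, and $a_k=D_h(x^*,x^k)$ has lower limit zero. For each $i$, choose $m$ with $\lambda_{im}>0$. By (P1) and the domination inequality for step $m$,

$$D_i(\hat x,T_ix^k)\leqslant D_i(\hat x,x^k)\leqslant b_0/\lambda_{im}\qquad\text{for all }k. \tag{6.1}$$

In particular, $\{T_ix^k\}$ is bounded.

Since $S_i$ is open, $p=\hat x+t(\hat x-x^*)\in S_i$ for some $t>0$. The function $D_i(\cdot,u)-f_i$ is affine, so

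$$D_i(p,u)+tD_i(x^*,u)-(1+t)D_i(\hat x,u)$$

does not depend on $u$. Taking $u=T_ix^k$ and using (6.1), we see that $D_i(x^*,T_ix^k)$ is bounded. Thus there is $M>0$ with $\Delta_i(x^*,x^k)\geqslant-M$ for all $i$ and $k$.

Let $B=\{i\mid x^*\notin\hat F(T_i)\}$. For $i\in B$, the non-negative numbers $a_k+\Delta_i(\hat x,x^k)$ have a positive infimum. Otherwise (F2), (P2) and (F3) would give $x^*\in\hat F(T_i)$, as in the proof of theorem 4.1. Choose $c>0$ so that each of these infima is at least $2c$. Whenever $a_k<c$, inequality (3.1) with $y=\hat x$ and with $y=x^*$ gives, respectively,

$$c\sum_{i\in B}\lambda_{ik}\leqslant b_k-b_{k+1},\qquad a_{k+1}-a_k\leqslant M\sum_{i\in B}\lambda_{ik}. \tag{6.2}$$

Consequently

$$\min\{a_k,c\}+(M/c)\,b_k$$

is nonincreasing: use (6.2) if $a_k<c$, and $b_{k+1}\leqslant b_k$ otherwise. Since $\{b_k\}$ converges, so does $\min\{a_k,c\}$, and its limit must be zero. Therefore $x^k\to x^*$ and (6.2) holds for all large $k$. Summing its first inequality shows that $\sum_k\lambda_{ik}<\infty$ for every $i\in B$. □

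We do not know whether the assumption $\hat x\in\bigcap_iS_i$ can be removed from theorem 6.1. Theorem 4.1 makes no such assumption.

## 7. Summary

Byrne's convergence theorem follows from one inequality, used at two points. At a solution, the inequality shows that the dominating distance to the iterates is nonincreasing, which yields a cluster point. At that cluster point, it shows that the truncated distance is eventually nonincreasing, which yields convergence and identifies the limit.

The argument also covers the MSGP algorithm and its block-iterative version, in any order that uses each set infinitely often. When a solution lies in the open zones of the operators, a weighted sum of the two distances handles weights whose sums diverge.

## Appendix. Bregman functions and Bregman projections

We use the definition in [4, 8]. Let $S\subseteq R^J$ be nonempty, open and convex. A real function $f$ on $\overline S$ is a *Bregman function with zone $S$* if the following conditions hold.

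1. It is continuous and strictly convex on $\overline S$, and continuously differentiable on $S$.
2. For all $w\in\overline S$, $z\in S$ and $r\in R$, the sets $\{x\in\overline S\mid D_f(x,z)\leqslant r\}$ and $\{x\in S\mid D_f(w,x)\leqslant r\}$ are bounded.
3. If $z^n\in S$ and $z^n\to w$, then $D_f(w,z^n)\to0$.
4. Property (F3) holds.

Let $C$ be a closed convex set that meets $\overline S$. The *Bregman projection* $Pz$ of $z\in S$ is the minimizer of $D_f(\cdot,z)$ over $C\cap\overline S$. It exists and is unique by conditions 1 and 2. The following standard fact (see [3, 7]) is needed only in section 5.

**Lemma A.1.** *If $P$ maps $S$ into $S$, then it is a Bregman paracontraction with respect to $f$, and $\hat F(P)=C\cap\overline S$.*

**Proof.** For $y\in C\cap\overline S$ and $z\in S$, the optimality condition at $Pz$ gives Bregman's inequality

$$D_f(y,z)-D_f(y,Pz)-D_f(Pz,z)=\langle\nabla f(Pz)-\nabla f(z),\,y-Pz\rangle\geqslant0. \tag{A.1}$$

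The range of $P$ lies in the closed set $C\cap\overline S$, and hence so does $\hat F(P)$. Conversely, let $y\in C\cap\overline S$ and take $z^n\in S$ with $z^n\to y$. By (A.1) and (F2), $D_f(y,Pz^n)\leqslant D_f(y,z^n)\to0$, so $Pz^n\to y$ and $y\in\hat F(P)$. Both (P1) and (P2) now follow from (A.1). □
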